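\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Competitive Gradient Descent Far from Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the stepsizes for which competitive gradient descent (CGD) converges on convex-concave zero-sum games. Let $\ell$ bound the diagonal blocks of the Hessian, let the mixed block be $L$-Lipschitz, and let $R$ be the initial distance to equilibrium. The critical stepsize is of order $1/(\ell+\sqrt{\ell LR})$. Below it, the iterates converge and the last gradient has norm $O(R/(\eta\sqrt k))$, however strongly the players interact. Above it, CGD can be trapped in a cycle. We then show that multiplying the updates by random numbers in $[1,5/4]$ breaks this barrier. With high probability, the same guarantee holds for stepsizes of order $1/(\ell\log^2(2+LR/\ell))$. For games that are not convex-concave, we replace the polynomial remainder in the descent inequality of Sch\"afer and Anandkumar by a squared logarithm, and by zero when the gradient is of moderate size.
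\end{abstract}

\section{Introduction}

\textbf{Competitive gradient descent:}
In a zero-sum game, two players control the arguments of one function and pull its value in opposite directions,
\[
\min_{x\in\Reals^m} f(x,y),\qquad \max_{y\in\Reals^n} f(x,y).
\]
Simultaneous gradient steps fail already for $f(x,y)=xy$. Sch\"afer and Anandkumar \cite{SA} proposed \emph{competitive gradient descent} (CGD), in which the players move to the Nash equilibrium of a bilinear model of $f$, with a quadratic penalty of weight $1/(2\eta)$ on their steps.

\textbf{The benefits of a bilinear model:}
The appeal of CGD is that the stepsize $\eta$ need not shrink as the interaction $\|D^2_{xy}f\|$ grows. The main theorem of \cite{SA}, Theorem 2.2 there, makes this precise. Suppose that the diagonal blocks of the Hessian are bounded by $\ell$, that $\eta\ell\le1/18$, and that the Hessian is $L$-Lipschitz. Then one step reduces $\|\nabla f\|^2$ by a curvature term and an interaction term, up to a relative remainder
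\begin{equation}\label{eq:old}
32\eta^2L\left(\|\nabla_xf\|+\|\nabla_yf\|\right)+768\eta^4L^2 .
\end{equation}

\textbf{Nonlinear interactions and the return of cycling:}
This yields convergence only when curvature or interaction exceeds \eqref{eq:old} in every direction. It leaves out convex-concave games with flat directions, and it requires a small initial gradient. Far from equilibrium, the mixed Hessian at the current point can misrepresent the interaction met during the step, and we will see that this can make CGD cycle. Our aim is to find out when this happens and how to prevent it.

\textbf{Existing works:}
The closest results concern CGD and its relatives. Ma et al.\ \cite{Ma} extend the method to many players. They obtain exponential convergence, with an interaction-independent stepsize, in an unspecified neighbourhood of a nondegenerate equilibrium. Vyas et al.\ \cite{Vyas} prove a local rate, and convergence with vanishing stepsizes under a strict coherence condition. Without strictness they use an optimistic variant whose stepsize depends on the Lipschitz constant of the whole gradient. For bilinear games, implicit schemes are stable at every stepsize; see for example \cite{Xue}.

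A second line of work uses other algorithms. The last iterate of the extragradient method has gradient norm $O(1/\sqrt k)$ \cite{Gol,Gor}, with a constant that grows with the interaction. Second-order methods \cite{MS} avoid this dependence, also with inexact Jacobians \cite{Aga}, and their optimal rate is now known \cite{Zhang}. These rates are faster in $k$ than anything CGD can achieve, but they are polynomial in $L$.

Finally, random step lengths have been used in minimization to dispense with smoothness assumptions \cite{ZC,CF}, and random midpoints have been used in extragradient methods \cite{Luo}. We take the idea of randomizing the step from these works. The estimate that makes it effective for CGD is of a different kind.

\textbf{Our contributions:}
We improve the theorem of \cite{SA} in three stages. Our guarantees are independent of the dimension, need no upper bound on $\|D^2_{xy}f\|$, and require Lipschitz continuity only of the mixed block of the Hessian.
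\begin{itemize}
\item For general zero-sum games, we prove a descent inequality whose remainder is $O(\eta^2\ell^2\log^2(1+\eta^2L\|\nabla f\|))$. The remainder vanishes if $\eta\ell+\eta^2L\|\nabla f\|\le1$ (Theorem~\ref{thm:descent}).
\item For convex-concave games, with no nondegeneracy assumption, we show that the largest stepsize that always converges from distance $R$ is of order $1/(\ell+\sqrt{\ell LR})$. We also give the exact order of the last-iterate rate (Theorem~\ref{thm:threshold}).
\item We show that randomly scaled updates reduce the dependence on $LR/\ell$ from a square root to a squared logarithm (Theorem~\ref{thm:random}). By the preceding item, no constant stepsize achieves this.
\end{itemize}
To our knowledge, neither the threshold nor the separation between constant and random steps was known. We write $c,C>0$ for absolute constants, which may differ between statements. We have not optimized them, and the values of $c$ that our proofs give are very small.

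\section{Descent without a polynomial remainder}

We write $z=(x,y)$ and split the Jacobian of $F=(\nabla_xf,-\nabla_yf)$ as $DF=S+A$, where
\[
S=\begin{pmatrix}D^2_{xx}f&0\\0&-D^2_{yy}f\end{pmatrix},\qquad
A=\begin{pmatrix}0&D^2_{xy}f\\-D^2_{yx}f&0\end{pmatrix}.
\]
The matrix $A$ is skew-symmetric, and $\|F\|=\|\nabla f\|$. Norms are Euclidean or operator norms. CGD is the iteration
\begin{equation}\label{eq:cgd}
z_{k+1}=z_k+\Delta(z_k),\qquad \Delta(z)=-\eta\left(\Id+\eta A(z)\right)^{-1}F(z).
\end{equation}

\textbf{Assumptions:}
Throughout, $f\in C^2(\Reals^{m+n})$ and, for all $z,z'$,
\[
\mu\Id\preceq S(z)\preceq\ell\Id,\qquad \|D^2_{xy}f(z)-D^2_{xy}f(z')\|\le L\|z-z'\|,
\]
where $\ell,L>0$ and $|\mu|\le\ell$. Negative $\mu$ is allowed. We denote by $\cF(\ell,L)$ the class obtained for $\mu=0$. Its members are convex-concave, so their Nash equilibria are the zeros of $F$.

\textbf{The descent inequality:}
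As in \cite{SA}, define $\bar D$ and $\tilde D$ by
\[
\Id-\bar D=(\Id+\eta^2D^2_{xy}fD^2_{yx}f)^{-1},\qquad
\Id-\tilde D=(\Id+\eta^2D^2_{yx}fD^2_{xy}f)^{-1}.
\]
The proofs of all theorems are in the appendix.

\begin{theorem}\label{thm:descent}
With derivatives on the right evaluated at $z$, the inequality
\[
\|\nabla f(z+\Delta(z))\|^2\le(1+\varepsilon)(1-\eta\mu)^2
\left(\nabla_xf^\top(\Id-\bar D)\nabla_xf+\nabla_yf^\top(\Id-\tilde D)\nabla_yf\right)
\]
holds
\begin{enumerate}
\item[(a)] with $\varepsilon=0$, if $\eta\ell+\eta^2L\|\nabla f(z)\|\le1$;
\item[(b)] with $\varepsilon=C\eta^2\ell^2\log^2\left(1+\eta^2L\|\nabla f(z)\|\right)$, if $\eta\ell\le1/3$.
\end{enumerate}
\end{theorem}

Part (a) is an equality for $f=\frac\mu2\|x\|^2+x^\top Ny-\frac\mu2\|y\|^2$. Curvature enters here through the uniform bound $\mu$, whereas \cite{SA} uses the diagonal blocks at the current point. In exchange, the region of convergence is much larger.

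\begin{corollary}
Let $\eta\ell\le1/3$, and let $\gamma\ge0$ satisfy $\|A(z)v\|\ge\gamma\|v\|$ for all $z,v$. Suppose that $(1-\eta\mu)^2\le(1-\alpha)(1+\eta^2\gamma^2)$ for some $\alpha\in(0,1)$. If
\[
\eta^2L\|\nabla f(z_0)\|\le\max\left\{\tfrac23,\ e^{c\sqrt\alpha/(\eta\ell)}-1\right\},
\]
then $\|\nabla f(z_k)\|^2\le(1-\alpha/2)^k\|\nabla f(z_0)\|^2$ and $z_k$ converges to a critical point.
\end{corollary}

\begin{proof}
The bracket in Theorem~\ref{thm:descent} is at most $\|\nabla f\|^2/(1+\eta^2\gamma^2)$. Moreover $\varepsilon\le\alpha/2$ whenever $\|\nabla f(z)\|\le\|\nabla f(z_0)\|$. The rate follows by induction. The steps are summable since $\|\Delta\|\le\eta\|\nabla f\|$.
\end{proof}

By comparison, the remainder \eqref{eq:old} forces $\eta^2L\|\nabla f(z_0)\|$ to be smaller than the contraction margin.

\textbf{Why is the remainder so small?}
Taylor's theorem treats the variation of the mixed Hessian as an arbitrary perturbation. In a convex-concave game, however, the error of the bilinear model is the gradient of a \emph{nonnegative} function, whose value is the curvature met during the step. A large error therefore comes with a large gain from curvature. We apply this observation at every dyadic fraction of the step, which is where the logarithm comes from.

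\section{Convergence or cycling?}

We now drop every lower bound on curvature and interaction.

\begin{theorem}\label{thm:threshold}
There are absolute constants $c,C>0$ such that the following holds for all $\ell,L,R,\eta>0$.
\begin{enumerate}
\item[(a)] Suppose $\eta(\ell+\sqrt{\ell LR})\le c$. Let $f\in\cF(\ell,L)$ have a Nash equilibrium $z^*$ with $\|z_0-z^*\|\le R$. Then the iterates of CGD stay within $\sqrt2R$ of $z^*$, converge to a Nash equilibrium, and satisfy
\[
\|\nabla f(z_k)\|\le\frac{3R}{\eta\sqrt k}\qquad\text{for all }k\ge1 .
\]
\item[(b)] Suppose $\eta(\ell+\sqrt{\ell LR})\ge C$. Then there is a $C^\infty$ function $f\in\cF(\ell,L)$ on $\Reals^2\times\Reals^2$, with a Nash equilibrium at $0$, for which CGD fails to converge from a nonempty open subset of $\{\|z\|<R\}$. If $\eta\ell<2$, this subset is attracted to a periodic orbit.
\end{enumerate}
\end{theorem}

For small $\eta\ell$, the guaranteed basin of attraction thus has radius of exact order $1/(\eta^2\ell L)$. The rate in (a) is also sharp. For $f=xy/(\eta\sqrt k)$ and $\|z_0\|=R$, each step multiplies $\|z\|$ by $(1+1/k)^{-1/2}$, so $\|\nabla f(z_k)\|\ge e^{-1/2}R/(\eta\sqrt k)$. Among constant stepsizes that converge on the whole class, the best worst-case gradient norm is therefore
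\begin{equation}\label{eq:best}
\Theta\left((\ell+\sqrt{\ell LR})\,R/\sqrt k\right).
\end{equation}
An error bound restores exponential convergence on the same basin.

\begin{corollary}
In Theorem~\ref{thm:threshold}(a), let $Z^*$ be the set of equilibria. Suppose that, for some $\gamma>0$, we have $\|\nabla f(z)\|\ge\gamma\dist(z,Z^*)$ whenever $\|z-z^*\|\le\sqrt2R$. Then $\dist(z_{jk_0},Z^*)\le2^{-j}R$ for all $j\ge0$, where $k_0=\lceil36/(\eta\gamma)^2\rceil$.
\end{corollary}

\begin{proof}
Apply the theorem inductively, starting at $z_{jk_0}$ with radius $2^{-j}R$.
\end{proof}

\textbf{Where does the square root come from?}
Here is an informal description of the example in (b). Take a bilinear game of strength about $\ell$. Plain gradient steps go around a circle of radius $R$ in about $1/(\eta\ell)$ iterations, and a restoring force of order $\eta\ell^2R$ closes the orbit. This force can be generated by curvature $\ell$ confined to layers of width $\tau\approx\eta^2\ell^2R$ around the iterates. Inside the layers there is enough curvature to set the mixed Hessian to zero without losing convexity or concavity. CGD then sees no interaction and follows the orbit. The modification costs $L\approx\ell/\tau$, that is, $\eta^2\ell LR\approx1$.

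\section{Randomization beats every constant stepsize}

\textbf{Randomly scaled updates:}
The cycle above needs the iterates to land in thin layers. This suggests the iteration
\begin{equation}\label{eq:rcgd}
z_{k+1}=z_k+t_k\Delta(z_k),\qquad t_0=1,\quad t_1,t_2,\ldots\text{ i.i.d.\ uniform on }[1,5/4].
\end{equation}
It uses the same derivatives and the same linear solve as \eqref{eq:cgd}.

\begin{theorem}\label{thm:random}
Let $f\in\cF(\ell,L)$ have a Nash equilibrium $z^*$ with $\|z_0-z^*\|\le R$, and suppose that
\[
\eta\,\ell\,\log^2(2+LR/\ell)\le c .
\]
With probability at least $1-e^{-1/(\eta\ell)}$, the iterates \eqref{eq:rcgd} stay within $3R$ of $z^*$, converge to a Nash equilibrium, and satisfy
\[
\|\nabla f(z_k)\|\le\frac{9R}{\eta\sqrt k}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

The largest admissible stepsize gives $O(\ell R\log^2(2+LR/\ell)/\sqrt k)$ in place of \eqref{eq:best}. For small $\eta\ell$, the admissible initial distance grows from order $(\ell/L)(\eta\ell)^{-2}$ to order $(\ell/L)\exp(\sqrt{c/(\eta\ell)})$.

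\textbf{The mixed Hessian at a random point:}
The main tool is the following inequality. It says that the mixed Hessian at a typical point of a segment predicts the change of $F$ along it. It is in the spirit of Korn's inequality, which controls the skew part of a Jacobian by the symmetric part, but it uses only the curvature along one segment.

\begin{lemma}\label{lem:korn}
Let $f\in\cF(\ell,L)$, and let $J\ge1$ be an integer with $L\|s\|\le2^J\ell$. Then
\[
\int_0^1\|F(z+s)-F(z)-A(z+ts)s\|^2\,dt\le8(J+2)\,\ell\,\langle F(z+s)-F(z),s\rangle .
\]
\end{lemma}

At the single point $t=0$, our bound has the factor $2(\ell+L\|s\|)$ instead (Lemma~\ref{lem:two}). One difficulty remains: $z_{k+1}$ is random along the \emph{previous} step, while the model is used along the \emph{next} one. We resolve it by charging every change of direction to the decrease of the gradient norm.

\section{Conclusion and outlook}

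With a constant stepsize, the variation of the interaction limits CGD through the quantity $\sqrt{\ell LR}$. With randomly scaled steps, it costs at most a squared logarithm. Three questions remain. We do not know whether the squared logarithm can be reduced or removed. Our analysis assumes exact derivatives and exact linear solves, and we have not tested the randomized method numerically. Finally, the proofs rely on the zero-sum structure, and the threshold for general-sum games is open.

\appendix

\section{Proofs of convergence}

The symbol $\lesssim$ hides absolute constants. Except in the proof of Theorem~\ref{thm:descent}, we assume $f\in\cF(\ell,L)$.

\subsection{The error of the bilinear model}

We use the Nikaid\^o--Isoda function \cite{NI},
\[
\phi_u(v)=f(v_x,u_y)-f(u_x,v_y).
\]
It satisfies $\phi_u(v)=-\phi_v(u)$, $\nabla\phi_u(u)=F(u)$ and $0\preceq D^2\phi_u\preceq\ell\Id$. In particular, it is convex in $v$, concave in $u$, and zero for $u=v$.

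For a point $z$ and a displacement $s$, define
\begin{align*}
E(z,s)&=F(z+s)-F(z)-A(z)s, & \sigma(z,s)&=\langle F(z+s)-F(z),s\rangle,\\
r(z,s)&=\nabla\phi_{z+s}(z)-F(z)-A(z)s, & B(z,s)&=\phi_z(z+s)-\langle F(z),s\rangle,\\
q(z,s)&=F(z+s)-\nabla\phi_{z+s}(z), & B'(z,s)&=B(z+s,-s).
\end{align*}
We omit the arguments when they are $(z,s)$. We have $E=r+q$, $\|q\|\le\ell\|s\|$, $B,B'\ge0$, and
\[
\sigma=B+B'=\langle E,s\rangle=\int_0^1s^\top S(z+ts)s\,dt\in[0,\ell\|s\|^2].
\]
In particular, $F$ is monotone.

We repeatedly use Glaeser's inequality \cite{Gla}. Let $P\ge0$, and suppose that $\nabla P$ is $\lambda$-Lipschitz or that $D^2P\preceq\lambda\Id$. Then
\begin{equation}\label{eq:gl}
\|\nabla P(v)\|^2\le2\lambda P(v),
\end{equation}
as one sees by evaluating $P$ at $v-\nabla P(v)/\lambda$. For example, the function
\[
P_{u,w}=2\phi_u-\phi_{u+w}-\phi_{u-w}
\]
is nonnegative and has Hessian at most $2\ell\Id$. Also $P_{u,w}(v)=\phi_v(u+w)-2\phi_v(u)+\phi_v(u-w)\le\ell\|w\|^2$. Hence
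\begin{equation}\label{eq:P}
\|\nabla P_{u,w}(v)\|^2\le4\ell P_{u,w}(v)\le4\ell^2\|w\|^2 .
\end{equation}

\begin{lemma}\label{lem:two}
For all $z,s$,
\begin{gather}
\|q\|^2\le2\ell B',\qquad \|r\|^2\le4L\|s\|B,\qquad \|E\|^2\le2(\ell+L\|s\|)\sigma,\label{eq:two}\\
\|F(z+s)-2F(z+s/2)+F(z)\|^2\le4\ell\sigma\le4\ell^2\|s\|^2.\label{eq:mid}
\end{gather}
\end{lemma}

\begin{proof}
Let
\[
M(t,v)=\partial_t\nabla\phi_{z+ts}(v)=\left(D^2_{xy}f(v_x,y+ts_y)s_y,\ -D^2_{yx}f(x+ts_x,v_y)s_x\right).
\]
This map is $L\|s\|$-Lipschitz in $v$ and $L\|s\|^2$-Lipschitz in $t$, and $M(0,z)=A(z)s$. The functions
\begin{align*}
P_1(v)&=\phi_{z+s}(v)-\langle F(z+s),v-z-s\rangle,\\
P_2(v)&=\phi_z(v)+\partial_t\phi_{z+ts}(v)\big|_{t=0}-\phi_{z+s}(v)
\end{align*}
are nonnegative, by convexity in $v$ and concavity in $u$ respectively. At $v=z$ their values are $B'$ and $B$, and their gradients are $-q$ and $-r$.

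The gradient of $P_1$ is $\ell$-Lipschitz. The gradient $\nabla P_2=M(0,\cdot)-\int_0^1M(t,\cdot)\,dt$ is $2L\|s\|$-Lipschitz. The gradient $\nabla(P_1+P_2)=\nabla\phi_z+M(0,\cdot)-F(z+s)$ is $(\ell+L\|s\|)$-Lipschitz. Applying \eqref{eq:gl} to these three functions gives \eqref{eq:two}.

For \eqref{eq:mid}, put $w=s/2$ and $u=z+w$, and let subscripts $\pm$ denote the arguments $(u,\pm w)$. Then
\[
F(u+w)-2F(u)+F(u-w)=q_++q_--\nabla P_{u,w}(u),\qquad P_{u,w}(u)=B_++B_- .
\]
By \eqref{eq:P}, \eqref{eq:two} and Cauchy--Schwarz, the squared norm of the left side is at most
\[
(2\ell+2\ell+4\ell)(B'_++B'_-+B_++B_-)=8\ell(\sigma_++\sigma_-)=4\ell\sigma(z,s).\qedhere
\]
\end{proof}

Next we split $r$ into dyadic second differences, as is classical for functions in the Zygmund class \cite{Zyg}.

\begin{lemma}\label{lem:dyadic}
Let $r^{(j)}=2^jr(z,2^{-j}s)-2^{j+1}r(z,2^{-j-1}s)$. Then $r=\sum_{j\ge0}r^{(j)}$ and
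\begin{equation}\label{eq:dy}
\|r^{(j)}\|\le\min\left\{2\sqrt{2^j\ell B},\ \ \ell\|s\|,\ \ 2^{-j-2}L\|s\|^2\right\}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $\|r\|^4\le7^4\ell^2L\|s\|^3B$.
\item[(ii)] If $\ell\le1/2$, then
\[
\|s-E\|^2\le\|s\|^2-2B+2\|r\|^2\le\left(1+C\ell^2\log^2(1+L\|s\|)\right)\|s\|^2 .
\]
\item[(iii)] Let $J\ge1$ be an integer and $\delta=(2J+11)\ell$. If $L\|s\|\le2^J\ell$, then $\|r\|\le J\ell\|s\|$ and $\|DF(z+s)-A(z)\|\le\delta$. Hence $E(z,\cdot)$ is $\delta$-Lipschitz on the ball of such $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The series telescopes, and $2^jr(z,2^{-j}s)\to0$ because $\|r(z,s)\|\le L\|s\|^2/2$. Put $h=2^{-j}$ and $w=hs/2$. Then
\[
r^{(j)}=-\frac1h\nabla P_{z+w,w}(z)=\frac1h\int_0^{h/2}\big(M(t+h/2,z)-M(t,z)\big)\,dt .
\]
By convexity, $P_{z+w,w}(z)=B(z,hs)-2B(z,hs/2)\le hB$. So \eqref{eq:P} gives the first two bounds in \eqref{eq:dy}. The integral gives the third.

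(i) Replacing the last two bounds by their geometric mean gives $\|r^{(j)}\|\le\min\{a2^{j/2},b2^{-j/2}\}$, where $a=2\sqrt{\ell B}$ and $b=\frac12\sqrt{\ell L\|s\|^3}$. We sum the two geometric series on either side of their crossing point and obtain $\|r\|\le2\sqrt{ab}/(1-2^{-1/2})\le7\sqrt{ab}$.

(ii) We have $\|s-E\|^2=\|s\|^2-2B-2B'+\|E\|^2$ and $\|E\|^2\le2\|r\|^2+4\ell B'$. This proves the first inequality.

For the second, the terms of the series with $2^j\ell\le1/128$ have total norm at most $7\sqrt{B/128}\le\sqrt{B/2}$. The $i$-th remaining term, $i\ge0$, has norm at most $\ell\|s\|\min\{1,32L\|s\|2^{-i}\}$. Therefore
\[
\|r\|\le\sqrt{B/2}+C\ell\|s\|\log(1+L\|s\|).
\]
Squaring gives $2\|r\|^2\le2B+4C^2\ell^2\|s\|^2\log^2(1+L\|s\|)$.

(iii) By \eqref{eq:dy}, $\|r\|\le\ell\|s\|\sum_j\min\{1,2^{J-2-j}\}=J\ell\|s\|$. Thus $\|E\|\le(J+1)\ell\|s\|$. For any $v$ with $\|v\|=\|s\|$,
\begin{align*}
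(A(z+s)-A(z))v={}&[F(z+s+v)+F(z)]-[F(z+s)+F(z+v)]\\
&-E(z+s,v)+E(z,v).
\end{align*}
The two pairs of points in brackets have the same midpoint, and each pair is at distance at most $2\|s\|$. By \eqref{eq:mid}, the brackets differ by at most $8\ell\|s\|$. Hence $\|A(z+s)-A(z)\|\le(2J+10)\ell$. Adding $\|S\|\le\ell$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:korn}]
We use the martingale of dyadic difference quotients, a standard device for Zygmund functions \cite{AP}. For a dyadic interval $I=[a,b]\subset[0,1]$, put
\[
m_I=\frac{F(z+bs)-F(z+as)}{|I|},\qquad K_I=\int_Is^\top S(z+ts)s\,dt .
\]
The $K_I$ of each generation sum to $\sigma$. Let $m_j(t)=m_I$ for $t\in I$ with $|I|=2^{-j}$. On the two halves of $I$,
\[
m_{j+1}-m_j=\pm\frac{F(z+bs)-2F(z+\frac{a+b}2s)+F(z+as)}{|I|},
\]
with opposite signs. Since $\sigma(z+as,|I|s)=|I|K_I$, inequality \eqref{eq:mid} gives $\int_I\|m_{j+1}-m_j\|^2\le4\ell K_I$. The differences $m_{j+1}-m_j$ are orthogonal in $L^2[0,1]$, so
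\[
\int_0^1\|m_J-m_0\|^2\,dt\le4J\ell\sigma .
\]

Now let $|I|=2^{-J}$, $t\in I$ and $u=z+ts$. Then
\[
|I|\,(m_I-A(u)s)=E(u,(b-t)s)-E(u,(a-t)s).
\]
Both displacements have length at most $\ell/L$. Also $\sigma(u,(b-t)s)+\sigma(u,(a-t)s)\le|I|K_I$. So \eqref{eq:two} gives $\|m_I-A(u)s\|^2\le8\ell K_I/|I|$, and hence
\[
\int_0^1\|m_J(t)-A(z+ts)s\|^2\,dt\le8\ell\sigma .
\]
As $m_0=F(z+s)-F(z)$, the integral in the lemma is at most $2(4J+8)\ell\sigma$.
\end{proof}

\subsection{Constant stepsizes}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
We may assume $F(z)\ne0$, so that $\eta\mu<1$. The function
\[
\tilde f=\frac{\eta}{1-\eta\mu}\left(f-\frac\mu2\|x\|^2+\frac\mu2\|y\|^2\right)
\]
belongs to $\cF(\ell',L')$, where $\ell'=\eta(\ell-\mu)/(1-\eta\mu)$ and $L'=\eta L/(1-\eta\mu)$. If $\ell'=0$, the inequalities used below follow by a limit.

Let $s=\Delta(z)$, and let $\tilde E,\tilde\sigma$ refer to $\tilde f$. From $\eta(F(z)+A(z)s)=-s$ we get
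\[
\eta F(z+s)=-(1-\eta\mu)(s-\tilde E).
\]
Moreover $\|s\|^2/\eta^2=F^\top(\Id-\eta^2A^2)^{-1}F$. This is the bracket in the theorem, and it is at most $\|F\|^2$. It remains to show $\|s-\tilde E\|^2\le(1+\varepsilon)\|s\|^2$.

In case (a) we have $\ell'+L'\|s\|\le1$. So \eqref{eq:two} gives $\|s-\tilde E\|^2=\|s\|^2-2\tilde\sigma+\|\tilde E\|^2\le\|s\|^2$.

In case (b) we have $\ell'=1-\frac{1-\eta\ell}{1-\eta\mu}\le\frac12$, $\ell'\le3\eta\ell$ and $L'\|s\|\le\frac32\eta^2L\|F\|$. The claim follows from Lemma~\ref{lem:dyadic}(ii).
\end{proof}

\textbf{Normalization:}
In the remaining proofs we replace $f$ by $\eta R^{-2}f(z^*+R\,\cdot)$. This rescales the iterates and replaces $(\ell,L)$ by $(\eta\ell,\eta LR)$. We may thus assume
\[
\eta=R=1,\qquad z^*=0 .
\]
The update $d=\Delta(z)$ then satisfies
\begin{equation}\label{eq:id}
F(z)=-d-A(z)d,\qquad z+d=(\Id+A(z))^{-1}\big(z+E(z,-z)\big).
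\end{equation}
The inverse has norm at most one.

\begin{lemma}\label{lem:dist}
Let $\ell\le1/5$, $t\in[1,5/4]$, $d=\Delta(z)$ and $z^+=z+td$. For every Nash equilibrium $u$,
\begin{equation}\label{eq:dist}
\|z^+-u\|^2\le\|z-u\|^2-\tfrac12\|d\|^2+2\|r(z,td)\|\,\|z^+-u\| .
\end{equation}
If a sequence generated by such steps is bounded, $F(z_k)\to0$, and $\sum_k\|r(z_k,z_{k+1}-z_k)\|<\infty$, then it converges to a Nash equilibrium.
\end{lemma}

\begin{proof}
Let $s=td$ and $H=\nabla\phi_{z^+}(z)$. Since $\phi_u\ge0$, convexity and smoothness of $\phi_{z^+}$ give
\begin{align*}
0&\ge\phi_{z^+}(u)\ge\phi_{z^+}(z)+\langle H,u-z\rangle,\\
0&=\phi_{z^+}(z^+)\le\phi_{z^+}(z)+\langle H,s\rangle+\tfrac\ell2\|s\|^2 .
\end{align*}
Hence $\langle H,z^+-u\rangle\ge-\frac\ell2\|s\|^2$. By monotonicity and \eqref{eq:id},
\[
\langle F(z),z^+-u\rangle\ge\langle F(z),s\rangle=-t\|d\|^2 .
\]
Also by \eqref{eq:id}, $s=-H-(t-1)F(z)+r$. Therefore
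\begin{align*}
\|z^+-u\|^2&=\|z-u\|^2+2\langle s,z^+-u\rangle-\|s\|^2\\
&\le\|z-u\|^2-t(2-t-\ell t)\|d\|^2+2\|r\|\,\|z^+-u\|.
\end{align*}
Since $t(2-t-\ell t)\ge1/2$, this is \eqref{eq:dist}.

The last claim follows by the usual argument for summable errors \cite{Roc}. Any cluster point $u$ is an equilibrium. By \eqref{eq:dist}, the increases of $\|z_k-u\|^2$ are summable. So this sequence converges, and its limit must be zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
After normalization, $\ell\le1/5$ and $\theta=\ell L$ is as small as we wish. Write $d_k=\Delta(z_k)$ and
\[
p_k=\|d_k\|,\qquad \rho_k=\frac{\|r(z_k,d_k)\|}{p_k},\qquad \beta_k=\frac{B(z_k,d_k)}{p_k^2}.
\]
If $p_k=0$, the iteration has stopped at an equilibrium and we set $\rho_k=\beta_k=0$. Lemmas~\ref{lem:two} and~\ref{lem:dyadic} give
\begin{gather}
\rho_k^2\le4Lp_k\beta_k,\qquad \rho_k^4\le7^4\ell^2Lp_k\beta_k,\label{eq:rho}\\
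p_{k+1}^2\le\|F(z_{k+1})\|^2=\|d_k-E(z_k,d_k)\|^2\le p_k^2(1-2\beta_k+2\rho_k^2).\label{eq:p}
\end{gather}
We combine distance and step length in the potential
\[
V_k=\|z_k\|^2+\frac{p_k}{p_k+\ell}.
\]
Note that $V_0\le2$. We show that $V_k\le2$ implies
\begin{equation}\label{eq:V}
V_{k+1}\le V_k-\tfrac14p_k^2-\rho_k^2,\qquad \|F(z_{k+1})\|^2\le p_k^2\left(1+p_k^2/200\right).
\end{equation}

Drop the index $k$ from $p,\rho,\beta$ and assume $p>0$. By \eqref{eq:id} and Lemma~\ref{lem:dyadic}(ii) with $s=-z_k$,
\[
\|z_{k+1}\|^2\le\left(1+C\theta^2\|z_k\|^2\right)\|z_k\|^2\le4 .
\]
By \eqref{eq:p}, $p_{k+1}\le p(1-\beta+\rho^2)$. The function $p\mapsto p/(p+\ell)$ is increasing and concave. Together with \eqref{eq:dist}, this gives
\begin{equation}\label{eq:dV}
V_{k+1}-V_k\le-\tfrac12p^2+4\rho p+\tfrac14\rho^2-w\beta,\qquad w=\frac{p\ell}{(p+\ell)^2}\le\frac14 .
\end{equation}

\emph{Case $\rho\le p/20$.} Both claims in \eqref{eq:V} follow from \eqref{eq:dV} and \eqref{eq:p} by discarding $\beta$.

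\emph{Case $\rho>p/20$.} If $p\le\ell$, then $w\ge p/(4\ell)$, and the first bound in \eqref{eq:rho} gives $w\beta\ge\rho^2/(16\theta)$. If $p>\ell$, then $w\ge\ell/(4p)$, and the second bound gives
\[
w\beta\ge\frac{\rho^4}{4\cdot7^4\,\theta p^2}\ge\frac{\rho^2}{1600\cdot7^4\,\theta}.
\]
For small $\theta$ we thus have $w\beta\ge82\rho^2$ either way. Since $4\rho p+\rho^2/4\le81\rho^2$, the first claim follows. Since $\beta\ge\rho^2$, so does the second.

By induction, \eqref{eq:V} holds for all $k$. It follows that
\[
\|z_k\|^2\le2,\qquad \sum_kp_k^2\le8,\qquad \sum_k\rho_kp_k\le\sum_k\left(\tfrac14p_k^2+\rho_k^2\right)\le2 .
\]
For $j<k$, the second part of \eqref{eq:V} gives $\|F(z_k)\|^2\le e^{8/200}p_j^2$. Summing over $0\le j<k$ yields $k\|F(z_k)\|^2\le8e^{0.04}<9$. Convergence follows from Lemma~\ref{lem:dist}.
\end{proof}

\subsection{Randomly scaled steps}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
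We normalize as above and set
\[
J=\lceil\log_2(2+4L/\ell)\rceil,\qquad \delta=(2J+11)\ell .
\]
By hypothesis, $J^2\ell$ is as small as we wish. In particular we may assume $\delta\le1/10$ and $\ell\le1/2000$. Lemmas~\ref{lem:korn} and~\ref{lem:dyadic}(iii) apply to all displacements of length at most $4$.

Write $d_k=\Delta(z_k)$, $s_k=t_kd_k$ and $a_k=A(z_k)d_k$. Let $E_k,r_k,\sigma_k$ be the values of $E,r,\sigma$ at $(z_k,s_k)$. Put
\[
G_k=\|F(z_k)\|,\qquad D_k=\|a_k\|^2+\sigma_k,\qquad \rho_k=\|r_k\|/G_k,
\]
with $\rho_k=0$ if $G_k=0$. By \eqref{eq:id},
\[
G_k^2=\|d_k\|^2+\|a_k\|^2\ge D_k .
\]
For the initial step, \eqref{eq:id} gives $\|z_1\|\le1.1$. Hence $\|d_0\|\le2.1$ and $G_1=\|d_0-E_0\|\le2.31$.

Steps 1--4 show that, with the stated probability,
\begin{equation}\label{eq:goal}
\sum_{k\ge1}\rho_k^2\le\frac1{25}.
\end{equation}
Step 5 deduces the theorem.

\medskip\noindent\emph{Step 1: the gradient norm.}
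By \eqref{eq:id},
\begin{equation}\label{eq:next}
-d_{k+1}-a_{k+1}=F(z_{k+1})=-d_k+(t_k-1)a_k+E_k .
\end{equation}
Since $a_k\perp d_k$, we get $G_{k+1}^2=\|d_k\|^2-2\sigma_k/t_k+\|(t_k-1)a_k+E_k\|^2$. By \eqref{eq:two}, the last term is at most $3(\|a_k\|^2/16+2\ell\sigma_k+\|r_k\|^2)$. Consequently
\begin{equation}\label{eq:G}
G_k^2-2D_k\le G_{k+1}^2\le G_k^2-\tfrac12D_k+3\rho_k^2G_k^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the good event.}
For $k\ge1$ and $t\in[0,3/2]$, define
\begin{align*}
K_k&=\int_0^{3/2}d_k^\top S(z_k+td_k)d_k\,dt,\\
\xi_k(t)&=\left\|A(z_k+td_k)d_k-\tfrac23\left(F(z_k+\tfrac32d_k)-F(z_k)\right)\right\|.
\end{align*}
These depend only on $t_1,\ldots,t_{k-1}$. If $G_k\le2.4$, then Lemma~\ref{lem:korn} with $s=\frac32d_k$ and Lemma~\ref{lem:dyadic}(iii) give
\begin{equation}\label{eq:xi}
\int_0^{3/2}\xi_k(t)^2\,dt\le8(J+2)\ell K_k,\qquad \xi_k(t)\le\delta\|d_k\| .
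\end{equation}
Let $Y_k=\xi_k(t_k)^2/G_k^2$ if $0<G_k\le2.4$, and $Y_k=0$ otherwise. Let $\bar Y_k=\Expect[Y_k\mid t_1,\ldots,t_{k-1}]$. Then $0\le Y_k\le\delta^2$. Since $t_k$ has density $4$,
\begin{equation}\label{eq:Ybar}
\bar Y_k\lesssim J\ell K_k/G_k^2\qquad\text{whenever }0<G_k\le2.4 .
\end{equation}

As $e^x\le1+2x$ on $[0,1]$, the process $\exp\big(\delta^{-2}\sum_{1\le k<T}(Y_k-2\bar Y_k)\big)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, such a process ever exceeds $\lambda$ with probability at most $1/\lambda$. Thus, with probability at least $1-e^{-1/\ell}$,
\begin{equation}\label{eq:good}
\sum_{1\le k<T}Y_k\le2\sum_{1\le k<T}\bar Y_k+\frac{\delta^2}{\ell}\qquad\text{for all }T .
\end{equation}
The rest of the proof is deterministic, on this event.

\medskip\noindent\emph{Step 3: large gradients.}
Let $\tau\in\{1,2,\ldots,\infty\}$ be the first index $k\ge1$ with $LG_k\le\ell$. We show by induction that $\sum_{k=1}^T\rho_k^2\le1/50$ for every $T<\tau$. So fix $1\le T<\tau$ and assume $\sum_{1\le k<T}\rho_k^2\le1/50$.

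By \eqref{eq:G}, $G_k\le2.31e^{0.03}<2.4$ for $1\le k\le T$. Hence $\|s_k\|\le3$ and $\rho_k\le\delta$ for these $k$. Taking logarithms in \eqref{eq:G} and using $G_1/G_T\le2.4L/\ell\le2^J$, we find
\[
\sum_{k=1}^T\frac{D_k}{G_k^2}\le4\log\frac{G_1}{G_T}+\frac6{50}+1\le4J .
\]
For $1\le k<T$, put $N_k=D_k+D_{k+1}+\|r_k\|^2$. Since $G_{k+1}^2\le2G_k^2$,
\begin{equation}\label{eq:N}
\sum_{1\le k<T}\frac{N_k}{G_k^2}\lesssim J .
\end{equation}

Fix $1\le k<T$ and abbreviate
\[
u=z_{k+1},\qquad s=s_{k+1},\qquad b=\tfrac12t_{k+1}d_k,\qquad v=s-2b=t_{k+1}(d_{k+1}-d_k).
\]
By \eqref{eq:next} and \eqref{eq:two}, the change of direction satisfies $\|v\|^2\lesssim N_k$.

\emph{We first bound $K_k$.} Monotonicity gives $\langle E(u,s)-E(u,b),s-b\rangle\ge0$. Since $s-b=(s+v)/2=b+v$, this reads
\[
\sigma(u,b)\le\tfrac12\sigma_{k+1}+\tfrac12\langle E(u,s)-2E(u,b),v\rangle .
\]
By \eqref{eq:mid} and Lemma~\ref{lem:dyadic}(iii),
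\[
\|E(u,s)-2E(u,b)\|\le\|E(u,s)-2E(u,s/2)\|+\delta\|v\|\le2\sqrt{\ell\sigma_{k+1}}+\delta\|v\| .
\]
Hence $\sigma(u,b)\lesssim N_k$. The segments $[z_k,u]$ and $[u,u+b]$ together cover $[z_k,z_k+\frac32d_k]$. Therefore
\begin{equation}\label{eq:K}
K_k\le\sigma_k+2\sigma(u,b)\lesssim N_k .
\end{equation}

\emph{Next we bound $r_{k+1}$.} The dyadic decomposition at $(u,s)$ gives
\[
r_{k+1}=r^{(0)}+r^{(1)}+r^{(2)}-8q(u,s/8)+8E(u,s/8).
\]
Each of the first four terms has squared norm $\lesssim\ell\sigma_{k+1}$. This follows from \eqref{eq:dy}, \eqref{eq:two} and $\sigma(u,s/8)\le\sigma_{k+1}$.

For the last term let $\lambda=t_{k+1}/8$, so that $t_k+\lambda\le3/2$. Then $\|E(u,s/8)\|\le\|E(u,\lambda d_k)\|+\delta\|v\|/8$, and
\[
\|E(u,\lambda d_k)\|\le\int_{t_k}^{t_k+\lambda}\big(\|S(z_k+td_k)d_k\|+\xi_k(t)+\xi_k(t_k)\big)\,dt .
\]
Using $\|Sd_k\|^2\le\ell\,d_k^\top Sd_k$, \eqref{eq:xi}, \eqref{eq:K} and $\delta^2\lesssim J\ell$, we conclude that
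\[
\|r_{k+1}\|^2\lesssim J\ell N_k+\xi_k(t_k)^2 .
\]

\emph{We now close the induction.} If $D_k\le G_k^2/4$, then $G_{k+1}^2\ge G_k^2/2$ by \eqref{eq:G}. If $D_k>G_k^2/4$, then $\rho_{k+1}^2\le\delta^2\lesssim J\ell N_k/G_k^2$. In both cases
\[
\rho_{k+1}^2\lesssim J\ell N_k/G_k^2+Y_k .
\]
We sum over $1\le k<T$ and apply \eqref{eq:good}, \eqref{eq:Ybar}, \eqref{eq:K} and \eqref{eq:N}:
\[
\sum_{k=1}^T\rho_k^2\lesssim\delta^2+J^2\ell+\delta^2/\ell\lesssim J^2\ell .
\]
The hidden constant is absolute. So the sum is at most $1/50$ when $c$ is small enough.

\medskip\noindent\emph{Step 4: small gradients.}
Suppose $LG_k\le\ell$. By \eqref{eq:two}, $\|r_k\|^2\le5LG_kD_k\le D_k/12$. So \eqref{eq:G} gives $G_{k+1}^2\le G_k^2-D_k/4$. The condition $LG_k\le\ell$ therefore persists for all $k\ge\tau$. For these $k$, if $G_k>0$,
\[
\rho_k^2\le5LD_k/G_k\le40L(G_k-G_{k+1}).
\]
Hence $\sum_{k\ge\tau}\rho_k^2\le40\ell\le1/50$. Together with Step 3, this proves \eqref{eq:goal}.

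\medskip\noindent\emph{Step 5: conclusion.}
Let $W_k=\|z_k\|^2+G_k^2$, so that $W_1\le7$. Adding \eqref{eq:dist} and \eqref{eq:G}, we obtain for $k\ge1$
\begin{align*}
W_{k+1}&\le W_k-\tfrac12G_k^2+2\rho_kG_k\|z_{k+1}\|+3\rho_k^2G_k^2\\
&\le W_k-\tfrac18G_k^2+4\rho_k^2W_{k+1}.
\end{align*}
By \eqref{eq:goal}, the maximum $W$ of $W_1,\ldots,W_k$ satisfies $W\le7+W/6$. Thus $W_k\le8.4$ and $\|z_k\|\le3$ for all $k$. Summing again gives $\sum_{k\ge1}G_k^2\le8\cdot8.4$.

By \eqref{eq:G}, $G_k^2\le e^{1/8}G_j^2$ for $1\le j\le k$. Hence $kG_k^2\le67.2\,e^{1/8}<81$. Finally, $\sum_k\|r_k\|=\sum_k\rho_kG_k$ is finite by Cauchy--Schwarz, and Lemma~\ref{lem:dist} gives convergence.
\end{proof}

\section{Details regarding the cycle}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
We normalize to $\eta=R=1$. If $\ell\ge2$, take $f=\|x\|^2-\|y\|^2$, for which CGD maps $z$ to $-z$. If $\ell<2$, the hypothesis gives $\ell L\ge(C-2)^2$. It then suffices to construct an example whose mixed Hessian has Lipschitz constant $\lesssim1/\ell$.

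\medskip\noindent\emph{The orbit.}
Fix a smooth function $\chi$ on $\Reals^2\times\Reals^2$ that is supported in the open unit ball and equals $x^\top y$ on the ball of radius $1/2$. Let the absolute constant $\kappa\ge1$ bound the norms of its second and third derivatives.

Put $\lambda=\ell/2<1$. Let $N$ be the smallest positive multiple of $4$ with $\vartheta=2\pi/N\le\lambda/\kappa$. Then $\vartheta\ge\lambda/(2\kappa)$. Set
\[
\omega=\sin\vartheta\le\lambda/\kappa,\qquad \nu=1-\cos\vartheta\le\lambda/2 .
\]
Identify $\Reals^2$ with $\mathbb C$ and define, for $j$ modulo $N$,
\[
\bar x_j=\tfrac12e^{ij\vartheta},\qquad \bar y_j=-i\bar x_j=\bar x_{j-N/4},\qquad \bar z_j=(\bar x_j,\bar y_j).
\]

\medskip\noindent\emph{The curvature.}
Let $Q$ be the filled regular polygon with vertices $v_j=(1-\nu/\lambda)\bar x_j$, and let $h_0=\frac\lambda2\dist(\cdot,Q)^2$. This function is even and convex, and its gradient is $\lambda$-Lipschitz.

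The points whose projection onto $Q$ is $v_j$ form a cone with apex $v_j$ and half-angle $\vartheta/2$, whose axis passes through $\bar x_j$. This cone contains the disc of radius $2\tau$ about $\bar x_j$, where
\[
\tau=\frac{\nu}{4\lambda}\sin\frac\vartheta2\gtrsim\lambda^2 .
\]
On that disc, $h_0(x)=\frac\lambda2\|x-v_j\|^2$.

Let $h$ be the convolution of $h_0$ with a smooth radial probability density supported in the disc of radius $\tau$. Then $h$ is smooth and even, $0\preceq D^2h\preceq\lambda\Id$, and
\[
\nabla h(x)=\nu\bar x_j+\lambda(x-\bar x_j)\qquad\text{for }\|x-\bar x_j\|\le\tau .
\]

\medskip\noindent\emph{The game.}
Define
\[
f(x,y)=h(x)-h(y)+\omega x^\top y-\omega\tau^2\sum_{j=1}^N\chi\left(\frac{z-\bar z_j}{\tau}\right).
\]
Distinct points $\bar z_j$ are at distance at least $\sin(\vartheta/2)>2\tau$. Also $\|\bar z_j\|=2^{-1/2}$ and $\tau\le1/16$. The balls of radius $\tau$ about the $\bar z_j$ are therefore disjoint, lie in the open unit ball, and avoid the origin. In particular $\nabla f(0)=0$.

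Outside these balls, $0\preceq S\preceq\lambda\Id$. Inside them, $\|S-\lambda\Id\|\le\omega\kappa\le\lambda$. So $0\preceq S\preceq\ell\Id$ everywhere. The mixed Hessian has Lipschitz constant at most $\omega\kappa/\tau\le\lambda/\tau\lesssim1/\ell$, as required.

\medskip\noindent\emph{The dynamics.}
For $\|z-\bar z_j\|<\tau/2$ we have $A(z)=0$ and
\[
F(z)=\left(\nu\bar x_j+\omega\bar y_j,\ \nu\bar y_j-\omega\bar x_j\right)+\lambda(z-\bar z_j)=\bar z_j-\bar z_{j+1}+\lambda(z-\bar z_j).
\]
Thus CGD maps $z$ to $\bar z_{j+1}+(1-\lambda)(z-\bar z_j)$. Every such starting point is attracted to the periodic orbit $(\bar z_j)$.
\end{proof}

The mollification also gives $\|D^3h\|\lesssim\lambda/\tau$. So the threshold is unchanged if the whole Hessian is required to be $L$-Lipschitz, as in \cite{SA}. Moreover, $A$ vanishes near the orbit. The example built for stepsize $t\eta$ therefore defeats the iteration $z_{k+1}=z_k+t\Delta(z_k)$ for any fixed $t\ge1$. The gain in Theorem~\ref{thm:random} cannot be obtained by lengthening the steps by a fixed factor.

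\end{document}
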